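# The Exact Minimax Rate of Offline Reinforcement Learning in Cyclic MDPs without Bellman Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate of offline policy learning in a cyclic Markov decision process (MDP) when only the optimal Q-function is smooth. The data are independent transitions logged by a behavior policy, and they cover every policy with a constant $C>2$. Suppose that stage $k$ has dimension $d_k$ and Besov smoothness $s_k$, and that each of the $K$ stages has one binary decision. With $n$ transitions per stage, the minimax suboptimality is of order $n^{-1/\max\{p_{\rm stage},\,p_{\rm cyc}\}}$. Here $p_{\rm stage}=2+\max_k d_k/s_k$, and $p_{\rm cyc}$ is the smallest $p\ge2$ with

$$\frac{(C-1)(C-2)}{C}\,\gamma^{p}\le(1-\gamma)\,\frac{p^{p}}{(p-1)^{p-1}},$$

where $\gamma$ is the geometric mean of the stage discounts. The upper and lower bounds match up to constants whenever the two exponents differ. On one side of this boundary, the regression rate of the hardest stage is attainable without Bellman completeness. On the other side, the cycle itself is the bottleneck and additional smoothness does not help. For a fixed discount per cycle, $p_{\rm cyc}$ grows linearly in $K$. The result is new even for ordinary discounted MDPs with two candidate Q-functions.

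## 1. Introduction and Related Work

In many decision problems a fixed sequence of stages repeats, as morning, day, evening and night do in glucose management. Lee, Cristello Sarteau and Kosorok (2026) model such problems as cyclic MDPs and fit one Q-function per stage. Their central claim is that a cycle is statistically no harder than its hardest stage. Under a coverage condition and Besov regularity of the optimal Q-function $Q^*$, they state the rate $\max_k n^{-s_k/(2s_k+d_k)}$, up to logarithms.

The claim is attractive because it asks for no smoothness of the dynamics. Its proof, however, uses a lemma in which every Bellman target of the iteration is well approximated, which is a form of Bellman completeness. This leaves open what coverage and smoothness of $Q^*$ imply by themselves. We answer that question.

*Rates under Completeness.* Classical analyses of fitted Q-iteration assume that the function class is nearly closed under Bellman updates (Munos and Szepesvári, 2008; Chen and Jiang, 2019). Nguyen-Tang et al. (2022) assume a Besov version of this closure. Later work weakens it quantitatively (Zanette, 2023) or replaces it by access to occupancy ratios (van der Laan and Kallus, 2026).

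*Learning from Realizability Alone.* Xie and Jiang (2021) learn from $Q^*\in\mathcal F$ alone by comparing candidates in pairs. They require each individual transition law to have bounded density with respect to the data, which is much stronger than coverage of policies.

*Lower Bounds.* Foster et al. (2022) show that realizability and coverage give no guarantee independent of the number of states when the data distribution is arbitrary. For data generated by policies and large state spaces, they show that order $\min\{2^{C/32},2^{1/(1-\gamma)}\}$ samples are needed for constant accuracy. Jia et al. (2024) bound the cost of policy evaluation through the coverage constant of an aggregated model. They show that this constant can be exponential in the horizon when $C$ is polynomial in it. Neither work determines the rate in $n$ for given $C$ and $\gamma$, and we know of no earlier result that does. Exponents that depend on overlap also occur in partially observed models (Hu and Wager, 2023).

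Our contributions are the following.

- *An upper bound for general classes.* An estimator that does not know $C$ attains the rate $n^{-1/\max\{2+\alpha,\,p_{\rm cyc}\}}$ for any class that contains $Q^*$ and has entropy $O(\varepsilon^{-\alpha})$, provided $2+\alpha\ne p_{\rm cyc}$ (Theorem 1).
- *A matching lower bound.* When $p_{\rm cyc}>2$, no method beats $n^{-1/p_{\rm cyc}}$, even if the rewards are known and $Q^*$ is one of two known smooth functions (Theorem 2).
- *The exact scope of the worst-stage principle.* We obtain the minimax rate over Besov balls (Theorem 3) and show that the principle fails for every sufficiently long cycle (Corollary 4).

## 2. Problem Setup: Cyclic MDP

### 2.1 Structure of the Cyclic MDP

Stage $k\in\{1,\dots,K\}$ has state space $\mathcal S_k=[0,1]^{d_k}$ and a finite action set $\mathcal A_k$ with at least two elements. The state spaces are regarded as disjoint, and stage indices are read modulo $K$. Taking action $a$ at $x\in\mathcal S_k$ yields a reward $r\in[0,1]$ and a next state $x'\in\mathcal S_{k+1}$. The future is then discounted by $\gamma_k\in(0,1]$. We put

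$$\gamma_{\rm cycle}=\prod_{k=1}^K\gamma_k<1,\qquad \gamma=\gamma_{\rm cycle}^{1/K},\qquad Y=\frac{K}{1-\gamma_{\rm cycle}}.$$

This is the model of Lee et al. (2026) with one decision per stage. A stage with a fixed number of decisions and an observed clock can be written as several such stages. The case $K=1$ is the ordinary discounted MDP.

### 2.2 Value Functions and Constrained Optimality

Actions are optimized at the stages in an update set $\mathcal U$. The other stages follow given policies $\pi_k^\circ$. For a function $Q$ of state and action, and for $x\in\mathcal S_k$, let

$$V_Q(x)=\max_aQ(x,a)\ \ \text{ if }k\in\mathcal U,\qquad V_Q(x)=\sum_a\pi_k^\circ(a\mid x)Q(x,a)\ \ \text{ otherwise}.$$

The optimal Q-function is the unique bounded solution of $Q^*(x,a)=\mathbb E[r+\gamma_kV_{Q^*}(x')\mid x,a]$. It takes values in $[0,Y]$. Write $V^*=V_{Q^*}$, and fix initial distributions $\eta_k$ on $\mathcal S_k$. For a policy $\pi$ that follows $\pi^\circ$ outside $\mathcal U$ and has value function $V^\pi$, define

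$$\mathrm{Gap}(\pi)=\max_k\int(V^*-V^\pi)\,d\eta_k,\qquad \mathbf v^*=\Big(\int V^*d\eta_k\Big)_{k\le K}.$$

The discounts can be equalized. Since $\prod_k\gamma_k=\gamma^K$, there are weights $b_k$ with

$$\gamma_kb_{k+1}=\gamma b_k,\qquad \min_kb_k=Y.\tag{1}$$

Divide the rewards and values of stage $k$ by $b_k$. In the resulting *rescaled problem*, every discount equals $\gamma$ and all values lie in $[0,1]$.

## 3. Proposed Method: Level-Set Bellman Tests

*Data Description.* For each stage we observe $n$ tuples $(x,a,r,x')$ with $(x,a)\sim\nu_k$. All $N=Kn$ tuples are independent. We write $\mathbb P_N$ for the pooled empirical average and $\mathbb P$ for its population counterpart.

Let $\mathcal F=\prod_k\mathcal F_k$, where $\mathcal F_k$ is a class of $[0,Y]$-valued functions on $\mathcal S_k\times\mathcal A_k$. The estimator checks the average Bellman residual on sets where two candidates differ by more than a threshold. Testing on sets defined by pairs of candidates comes from Xie and Jiang (2021), and estimation by testing over nets goes back to Le Cam and Birgé (see Birgé, 2006). We use nets at all resolutions at once, so that large errors are detected by tests of low complexity. We also test only one action at each state.

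**Algorithm 1.**

1. *Rescale.* Divide the rewards and functions of stage $k$ by $b_k$. Define the residual $e_f=f(x,a)-r-\gamma V_f(x')$.

2. *Form nets.* For each dyadic $\varepsilon=2^{-j}\in[1/N,1]$, take a smallest $\varepsilon$-net $\mathcal F^\varepsilon\subseteq\mathcal F$ in the supremum norm. Put $\ell(\varepsilon)=\log(2|\mathcal F^\varepsilon|/\varepsilon)$.

3. *Form tests.* For $g,g'\in\mathcal F^\varepsilon$, let $a_{g,g'}(x)$ be the first action maximizing $|g-g'|(x,\cdot)$. Let $\mathcal W_\varepsilon$ consist of the functions
$$\psi(x,a)=\operatorname{sign}(g-g')(x,a)\;\mathbb I\{a=a_{g,g'}(x),\ |g-g'|(x,a)>t\},$$
where $g,g'\in\mathcal F^\varepsilon$ and $t\in\{\varepsilon,2\varepsilon,\dots,1\}$.

4. *Select.* Let $\hat Q$ minimize, over $f$ in the finest net,
$$\max_\varepsilon\ \max_{\psi\in\mathcal W_\varepsilon}\ \frac{N\varepsilon}{\ell(\varepsilon)}\,\mathbb P_N\big[\psi e_f-16\varepsilon|\psi|\big].$$

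5. *Output.* Undo the rescaling. Return the policy $\hat\pi$ that is greedy for $\hat Q$ on $\mathcal U$ and follows $\pi^\circ$ elsewhere. If the $\eta_k$ are given, also return $\hat v_k=\int V_{\hat Q}\,d\eta_k$.

## 4. Finite-Sample Analysis

We first prove an upper bound for general classes, then a lower bound, and then combine them for Besov balls.

### 4.1 Upper Bound on the Suboptimality Gap

A distribution on $\mathcal S_k\times\mathcal A_k$ is *admissible* if it is the law of $(x_t,a_t)$ for some time $t\ge0$, some initial law $\eta_{k_0}$, and some randomized, possibly non-stationary policy.

**Assumption 1 (Coverage).** For a constant $C>2$, every admissible distribution at stage $k$ has density at most $C$ with respect to $\nu_k$.

**Assumption 2 (Data Generated by Policies).** Each $\nu_k$ is a mixture of admissible distributions.

Assumption 1 is the coverage assumption of Lee et al. (2026). With two or more actions, no constant below $2$ is possible. Assumption 2 says that the data come from the system under study. It cannot simply be dropped, by Theorem 1.1 of Foster et al. (2022).

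Put $\kappa=(C-1)(C-2)/C$, and define the *cycle exponent*

$$p_{\rm cyc}=\min\Big\{p\ge2:\ \kappa\le(1-\gamma)\,\gamma^{-p}\,\frac{p^p}{(p-1)^{p-1}}\Big\}.\tag{2}$$

The right side of the inequality increases continuously to infinity in $p$. Hence equality holds at $p_{\rm cyc}$ whenever $p_{\rm cyc}>2$.

**Theorem 1 (Upper Bound).** *Let Assumptions 1 and 2 hold, and let $Q^*\in\mathcal F$. Suppose that for every $\varepsilon\in(0,1]$ the class $\mathcal F$ contains a supremum-norm $\varepsilon$-net of log-cardinality at most $A\varepsilon^{-\alpha}$, where $A\ge1$, $\alpha>0$ and $2+\alpha\ne p_{\rm cyc}$. Then, for every update set,*

$$\mathbb E\,\mathrm{Gap}(\hat\pi)+\mathbb E\|\hat{\mathbf v}-\mathbf v^*\|_\infty\le c\,(A/n)^{1/\max\{2+\alpha,\ p_{\rm cyc}\}},$$

*where $c$ depends only on $C$, $\alpha$, $K$ and the discounts.*

For a finite class and $p_{\rm cyc}>2$, the bound is of order $(\log(e|\mathcal F|)/n)^{1/p_{\rm cyc}}$.

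The idea of the proof is as follows. Let $D(x)=\max_a|\hat Q-Q^*|(x,a)$. Up to sampling error, the tests certify that $\int\varphi(D)(D-\gamma PD)\,du\le0$ for nonnegative increasing $\varphi$. Here $u$ is the data distribution restricted to the tested actions, and $P$ is the corresponding transition kernel. The main step, Lemma 8, is a refinement of the sharp inequality

$$\int D^{p-1}PD\,du\le\omega\int D^p\,du,\qquad\text{where}\quad\kappa=\frac{p^p}{(p-1)^{p-1}}\,\omega^{p-1}(\omega-1).\tag{3}$$

Thus the rate is governed by the numerical radius of $P$ in $L^p$ (Lumer, 1961), and $p_{\rm cyc}$ is the first $p\ge2$ at which $\gamma\omega\le1$. For stationary on-policy data, the analogous inequality with $p=2$ and constant $1$ underlies the analysis of Tsitsiklis and Van Roy (1997).

### 4.2 A Matching Lower Bound

**Theorem 2 (Lower Bound).** *Let $p_{\rm cyc}>2$, let $\mathcal A_k=\{1,2\}$ and $\mathcal U\ne\emptyset$, and let the fixed policies choose action $1$. For every integer $M\ge1$ and every $B>0$ there is $c>0$ with the following property. For each $n$ there is a family of problems, all satisfying Assumptions 1 and 2, in which*

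- *$Q^*$ is one of two known functions, each infinitely differentiable with $C^M$ norm at most $B$;*
- *the rewards are deterministic and known, and each $\eta_k$ is known and is the state marginal of $\nu_k$.*

*Over this family, all estimators $\tilde\pi$ and $\tilde{\mathbf v}$ satisfy*

$$\sup\mathbb E\,\mathrm{Gap}(\tilde\pi)\ge c\,n^{-1/p_{\rm cyc}},\qquad \sup\mathbb E\|\tilde{\mathbf v}-\mathbf v^*\|_\infty\ge c\,n^{-1/p_{\rm cyc}}.$$

The hard problem is a ladder. On each level, a fraction $q$ of the relevant transitions climb one level and the rest stay. A state entered by climbing never climbs again, so coverage allows each level to be $\kappa(1-q)/q$ times rarer than the one below. The learner cannot tell the two kinds of states apart, and therefore sees a chain that appears to climb indefinitely.

A value error that grows by a factor $R$ per level is invisible below the top if $\gamma(qR+1-q)=1$. Optimizing $R$ leads to (2). Hiding state types in a large state space is an idea of Foster et al. (2022), and the aggregated chain is central in Jia et al. (2024). What is new here is a construction that attains the best possible exponent.

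Theorem 2 shows that the suboptimality bound of Lee et al. (2026) cannot hold when the approximation error is measured only at $Q^*$. It also shows that these assumptions do not permit uniformly $\sqrt n$-consistent estimation of $\mathbf v^*$ when $p_{\rm cyc}>2$.

### 4.3 Minimax Rates in Besov Spaces

**Assumption 3 (Besov Regularity).** For all $k$ and $a$, the function $Q^*(\cdot,a)$ has norm at most $B$ in $B^{s_k}_{p_k,q_k}(\mathcal S_k)$, where $1\le p_k,q_k\le\infty$ and $s_k>d_k/p_k$. We identify elements of this space with their continuous versions.

Let $p_{\rm stage}=2+\max_kd_k/s_k$. Let $\mathfrak R_n=\inf_{\tilde\pi}\sup\mathbb E\,\mathrm{Gap}(\tilde\pi)$, where the supremum is over all rewards, transitions, $\eta_k$ and $\nu_k$ satisfying Assumptions 1–3.

**Theorem 3 (Minimax Rate).** *Let $\mathcal A_k=\{1,2\}$ and $\mathcal U\neq\emptyset$, and let the fixed policies choose action $1$.*

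1. *If $p_{\rm cyc}<p_{\rm stage}$ and $\mathcal U$ contains a stage maximizing $d_k/s_k$, then $\mathfrak R_n\asymp\max_kn^{-s_k/(2s_k+d_k)}$.*
2. *If $p_{\rm cyc}>p_{\rm stage}$, then $\mathfrak R_n\asymp n^{-1/p_{\rm cyc}}$.*
3. *If $p_{\rm cyc}=p_{\rm stage}$, then $\mathfrak R_n=n^{-1/p_{\rm cyc}+o(1)}$.*

*Algorithm 1 attains the rate in each case.*

#### 4.3.1 The Cost of a Long Cycle

**Corollary 4.** *Fix $C>2$ and $\gamma_{\rm cycle}$, and let $\zeta>0$ solve $\zeta e^{\zeta+1}=\kappa$. As $K\to\infty$,*

$$\frac{p_{\rm cyc}}{K}\longrightarrow\frac{\zeta}{\log(1/\gamma_{\rm cycle})}.$$

Stage-wise fitting was introduced to avoid an exponent that grows with $\sum_kd_k$, and hence linearly in $K$. Without completeness, linear growth in $K$ returns for every algorithm. This is so even if all stages are one-dimensional and only one is optimized.

For example, take $K=4$ and $\gamma_{\rm cycle}=0.9$. Then $p_{\rm cyc}=2$ for $C=2.1$, $p_{\rm cyc}\approx14.9$ for $C=4$, and $p_{\rm cyc}\approx38$ for $C=10$.

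## 5. Discussion and Conclusion

Under coverage and smoothness of $Q^*$, the difficulty of offline learning is set by the larger of two exponents. One comes from regression at the hardest stage. The other depends only on coverage and on the discount per decision. Comparing them tells us exactly when Bellman completeness can be dropped at no cost in the exponent.

The results have limits. They concern independent transitions and equal sample sizes across stages. The lower bound uses binary actions, and more actions or further restrictions on the data may lower the exponent. We do not determine the exact rate when $p_{\rm cyc}<p_{\rm stage}$ and no hardest stage is optimized. Finally, the constants are not optimized, and Algorithm 1 searches over nets and is not computationally efficient.

## Appendix A. Technical Lemmas

In Lemmas 5 and 6 we work with the rescaled problem. Write $K^{-1}\sum_k\nu_k=m(dx)\,\mu(a\mid x)$ and $\mu_{\min}(x)=\min_a\mu(a\mid x)$. Let $P_\pi$ be the state kernel of a stationary policy $\pi$. We write $m(f)=\int f\,dm$ and $D(x)=\max_a|\hat Q-Q^*|(x,a)\in[0,1]$.

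**Lemma 5 (Coverage from the Data Distribution).** *Under Assumptions 1 and 2, $mP_\pi^t\le C\mu_{\min}\,m$ for all $\pi$ and all $t\ge0$. In particular, $\mu_{\min}\ge1/C$ holds $m$-almost everywhere.*

**Lemma 6 (What the Tests Certify).** *Let $Q^*\in\mathcal F$. There is a random variable $Z\ge1$, with $\mathbb EZ$ bounded by a universal constant, such that the following holds. For every dyadic $\varepsilon\in[1/N,1]$ and every $t>0$, there is a $\{0,1\}$-valued function $\chi$, depending on $t$ only through $\lceil t/\varepsilon\rceil$, with*

$$\mathbb I\{D(x)>t+5\varepsilon\}\le\sum_a\chi(x,a)\le\mathbb I\{D(x)>t\},\tag{4}$$

$$\mathbb P\big[\chi(x,a)\,(D(x)-\gamma D(x'))\big]\le34\,\varepsilon\,m(D>t)+\frac{38Z\ell(\varepsilon)}{N\varepsilon}.\tag{5}$$

For the next two lemmas, fix $p\ge2$, and let $\omega>1$ solve the equation in (3). Set

$$R=\frac{\omega p}{p-1},\qquad w_1=R^{1-p},\qquad w_2=\frac{1+\kappa w_1}{C-1}.$$

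Then $\kappa w_1=p(\omega-1)$ and $w_1<(1-1/p)^{p-1}\le1/2$. Also $w_2<1$, because $\kappa<C-2$.

**Lemma 7 (An Elementary Inequality).** *We have $\sup_{r\ge0}\,(r-w_2r^p/p)+w_2/p<\omega$.*

For $\beta\in(0,1]$ and $\tau>0$, define for $t\ge0$

$$\vartheta(t)=\frac{\tau^\beta}{t^\beta+\tau^\beta},\qquad\Phi(t)=t^p\,(1-\vartheta(t)).$$

Direct computation gives, for $t,r>0$,

$$t\Phi'(t)=(p+\beta\vartheta(t))\,\Phi(t),\qquad\frac{\Phi(rt)}{\Phi(t)}=\frac{r^p}{1-\vartheta(t)+\vartheta(t)r^{-\beta}}.\tag{6}$$

Since $\vartheta$ decreases, $\Phi'=t^{p-1}(p+\beta\vartheta)(1-\vartheta)$ increases, and

$$0\le\Phi''(t)\le p(p+1)\,\Phi(t)/t^2.\tag{7}$$

The functions $\Phi(t)/t^2$ and $t\vartheta(t)$ are nondecreasing.

**Lemma 8 (Numerical Radius with a Remainder).** *For every sufficiently small $\beta>0$, depending on $p$ and $C$, there is $c_*>0$, independent of $\tau$, with the following property. Let $m$ be a probability measure, $P$ a Markov kernel, and $y$ a function with values in $[1/C,1-1/C]$. Suppose that $mP^t\le C\min\{y,1-y\}\,m$ for all $t\ge1$. Then, with $u=y\,m$, every bounded $D\ge0$ satisfies*

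$$\int\Phi'(D)\,PD\,du\le\int\big[\omega D\Phi'(D)-c_*\vartheta(D)\Phi(D)\big]\,du.$$

Letting $\tau\to0$ gives (3). The remainder is what allows us to work at the critical exponent without losing a logarithm.

## Appendix B. Proofs of the Corollary and Lemmas

### B.1 Proof of Corollary 4

Let $L=\log(1/\gamma_{\rm cycle})$, so that $\gamma=e^{-L/K}$. At $p=zK/L$ with $z>0$ fixed, the right side of the inequality in (2) tends to $ze^{z+1}$. That side is increasing in $p$, and $ze^{z+1}$ is strictly increasing in $z$. Hence $p_{\rm cyc}L/K\to\zeta$. ∎

### B.2 Proof of Lemma 5

Take an admissible component of $\nu_k$, and run its policy until the state in question is reached. Then follow $\pi$ for $t$ steps, and then take a fixed action $a$. The resulting law is admissible.

Averaging over components gives $m_kP_\pi^t\le C\nu_{k+t}(\cdot,a)$, where $m_k$ is the state marginal of $\nu_k$. Now minimize over $a$ and average over $k$. The case $t=0$ gives the last claim. ∎

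### B.3 Proof of Lemma 6

**Step 1: Concentration.** Let $Z$ be the smallest number at least $1$ such that, for all $\varepsilon$, all $\psi\in\mathcal W_\varepsilon$ and all $g\in\mathcal F^\varepsilon$,

$$|(\mathbb P_N-\mathbb P)\psi e_g|\le\varepsilon\,\mathbb P|\psi|+\frac{Z\ell(\varepsilon)}{N\varepsilon},\qquad\big|(\mathbb P_N-\mathbb P)|\psi|\big|\le\tfrac12\mathbb P|\psi|+\frac{Z\ell(\varepsilon)}{N}.$$

We have $|e_g|\le2$ and $\psi^2=|\psi|$. By Bernstein's inequality and the arithmetic–geometric mean inequality, each single bound holds with $Z=cz$ outside an event of probability $2e^{-z\ell(\varepsilon)}$, where $c$ is universal.

There are at most $2|\mathcal F^\varepsilon|^3/\varepsilon$ bounds at resolution $\varepsilon$. A union bound gives $\Pr(Z>cz)\le8\cdot2^{-z}$ for $z\ge3$. Thus $\mathbb EZ$ is bounded.

**Step 2: The selected function.** Put $\rho=Z\ell(\varepsilon)/(N\varepsilon)$. Replacing $f\in\mathcal F$ by its nearest net point changes $e_f$ by at most $2\varepsilon$. Hence

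$$|(\mathbb P_N-\mathbb P)\psi e_f|\le6\varepsilon\,\mathbb P|\psi|+3\rho\qquad\text{for all }f\in\mathcal F.$$

Let $f^*$ be the point of the finest net nearest to $Q^*$. Since $\mathbb P\psi e_{Q^*}=0$,

$$\mathbb P_N\psi e_{f^*}\le8\varepsilon\,\mathbb P|\psi|+3\rho\le16\varepsilon\,\mathbb P_N|\psi|+19\rho.$$

So the criterion of Algorithm 1 is at most $19Z$ at $f^*$, and therefore also at $\hat Q$. Converting back to $\mathbb P$ gives

$$\mathbb P\psi e_{\hat Q}\le30\varepsilon\,\mathbb P|\psi|+38\rho.\tag{8}$$

**Step 3: Choice of test.** Take $g,g'\in\mathcal F^\varepsilon$ nearest to $\hat Q$ and $Q^*$, respectively. Let $\psi$ be their test with threshold $\varepsilon(\lceil t/\varepsilon\rceil+2)$; it is zero if this threshold exceeds $1$. Put $\chi=|\psi|$.

Since $\|(g-g')-(\hat Q-Q^*)\|_\infty\le2\varepsilon$, (4) holds, and $\psi\cdot(\hat Q-Q^*)\ge\chi\cdot(D-4\varepsilon)$. Also $|V_{\hat Q}-V^*|\le D$. Therefore

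$$\mathbb P\psi e_{\hat Q}=\mathbb P\psi(e_{\hat Q}-e_{Q^*})\ge\mathbb P\big[\chi\,(D(x)-4\varepsilon-\gamma D(x'))\big].$$

Together with (8) and $\mathbb P\chi\le m(D>t)$, this proves (5). ∎

### B.4 Proof of Lemma 7

Let $\varsigma=1/(p-1)\le1$, and let $W(v)=(1+\varsigma v)^{-1/\varsigma}$ for $v\ge0$. This function is strictly convex, and $W'=-W^{1+\varsigma}$. Put $X=1+\kappa w_1$ and $v=X-w_2>0$. Then $p\omega=1/\varsigma+X$ and $W(X)=w_1$.

The supremum in the lemma equals $(1-1/p)w_2^{-\varsigma}$. The claim is therefore equivalent to $w_2>W(v)$.

Let $E=(1-W(v))/v$, and write $W(v)=e^{-2z}$. Since $\varsigma\sinh z\ge\sinh(\varsigma z)$,

$$E=e^{-(1+\varsigma)z}\,\frac{\varsigma\sinh z}{\sinh(\varsigma z)}\ge W(v)^{(1+\varsigma)/2}.$$

Thus $E\ge W(v)$ and $E^2\ge-W'(v)$.

From $w_2=X/(C-1)$ and $v=X(C-2)/(C-1)$ we obtain the identity

$$w_1=w_2\Big(1+\frac1{C-1}\Big)\Big(1-\frac{1-w_2}{v}\Big),$$

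in which all factors are positive. Suppose that $w_2\le W(v)$. Then $1/(C-1)\le w_2\le E$ and $(1-w_2)/v\ge E$. Hence

$$w_1\le w_2(1-E^2)\le W(v)+w_2W'(v)<W(v+w_2)=w_1,$$

a contradiction. ∎

### B.5 Proof of Lemma 8

**Step 1: A conservation law.** Put

$$\lambda_0=\frac{C-1}{C}\,w_1,\qquad\lambda_1=\frac{1-2\lambda_0}{C}>0,\qquad\Lambda=\lambda_0+\lambda_1=\frac{1+\kappa w_1}{C},\qquad\theta=\frac{\lambda_1}{\Lambda}.$$

The measure $\bar m=(1-\theta)\sum_{t\ge1}\theta^{t-1}mP^t$ satisfies $(\lambda_0m+\lambda_1\bar m)P=\Lambda\bar m$.

Let $h=d\bar m/du$. The hypotheses give $0\le h\le C$, $\ 1/y\ge1+h/C$ and $1/y\ge C/(C-1)$. Define

$$w(h)=\lambda_0\max\Big\{\frac C{C-1},\ 1+\frac hC\Big\}+\lambda_1h.$$

Then $w(h)\,u\le\lambda_0m+\lambda_1\bar m$. Consequently $\int w(h)\,P\Phi(D)\,du\le\int\Lambda h\,\Phi(D)\,du$.

**Step 2: Reduction to three points.** It follows that $\int\Phi'(D)PD\,du\le\int G(D,h)\,du$, where

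$$G(t,h)=\sup_{t'\ge0}\big\{\Phi'(t)\,t'-w(h)\Phi(t')\big\}+\Lambda h\,\Phi(t).$$

We have $G(0,h)=0$ and $t\Phi'\ge\Phi$. So it suffices to prove that, for $t>0$,

$$\frac{G(t,h)}{t\Phi'(t)}\le\omega-c_*\vartheta(t).\tag{9}$$

The function $w$ is affine on $[0,C/(C-1)]$ and on $[C/(C-1),C]$, so $G$ is convex in $h$ on each interval. It is enough to check the three endpoints. At these, $(w(h),\Lambda h)$ equals

$$(w_1,0),\qquad(w_2,w_2),\qquad(1,\,1+\kappa w_1).$$

In each case $w\le1$. By convexity of $\Phi$, the supremum may then be restricted to $t'=rt$ with $r\ge1$. Writing $\vartheta=\vartheta(t)$ and using (6), the left side of (9) equals

$$\sup_{r\ge1}\Big\{r-\frac{w\,r^p}{(p+\beta\vartheta)(1-\vartheta+\vartheta r^{-\beta})}\Big\}+\frac{\Lambda h}{p+\beta\vartheta}.\tag{10}$$

The denominator inside the supremum is at most $p+\beta$.

**Step 3: The third point.** Here the supremum is attained at $t'=t$. So (10) equals

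$$1+\frac{\kappa w_1}{p+\beta\vartheta}=\omega-\frac{(\omega-1)\beta\vartheta}{p+\beta\vartheta},$$

which gives (9).

**Step 4: The second point.** Here (10) is at most $\sup_r\{r-w_2r^p/(p+\beta)\}+w_2/p$. By Lemma 7 and continuity, this is a constant below $\omega$ for small $\beta$. Since $\vartheta\le1$, (9) follows.

**Step 5: The first point.** The function $r-w_1r^p/p$ has maximum $\omega$, attained only at $R$. Fix $r_0\in(p/(p-1),R)$. On $[1,r_0]$, the expression in braces is at most $r-w_1r^p/(p+\beta)$. For small $\beta$, this is bounded by a constant below $\omega$.

For $r\ge r_0$, put $c_0=1-r_0^{-\beta}-\beta/p$. This is positive because $r_0^{-\beta}<(1-1/p)^\beta\le1-\beta/p$. The denominator in (10) is then at most $p(1-c_0\vartheta)$. Hence the expression in braces is at most

$$r-\frac{w_1r^p}{p}(1+c_0\vartheta)\le\omega-\frac{c_0w_1}{p}\,\vartheta.$$

This proves (9) at the first point. ∎

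## Appendix C. Proofs of the Main Theorems

### C.1 Proof of Theorem 1

We work with the rescaled problem. Let $p=p_{\rm cyc}$, so that $\gamma\omega\le1$. Put $\bar n=N/A$. We may assume that $\bar n$ exceeds any given constant, because the losses are bounded. Choose $\beta$ small enough for Lemma 8, and such that

$$(1+\beta)(1+\alpha)<p-1\ \ \text{ if }p>2+\alpha,\qquad p+\beta<2+\alpha\ \ \text{ if }p<2+\alpha.$$

For $\tau\in(0,1]$, define $\mathcal E(\tau)=m(\vartheta(D)\Phi(D))$. Since $D\le1$,

$$m(D^{p+\beta})\le4\,\mathcal E(1).\tag{11}$$

**Step 1: Averaging the tests.** Let $\xi\in(0,1/2]$ be a constant to be chosen, and put

$$\bar\varepsilon(t)=\xi\,t\,(\vartheta(t)+t^\beta).$$

This function is nondecreasing. Set $t_0=\bar n^{-1/(p-1)}$ if $p>2+\alpha$, and $t_0=\bar n^{-1/(2+\alpha)}$ otherwise.

For large $\bar n$ we have $\bar\varepsilon(t_0)\ge\xi t_0^{1+\beta}\ge2/N$. So for each $t\in[t_0,1]$ we may apply Lemma 6 with the largest dyadic $\varepsilon\le\bar\varepsilon(t)$. Call the resulting function $\chi_t$, and define

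$$\bar\chi(x,a)=\int_{t_0}^1\chi_t(x,a)\,\Phi''(t)\,dt,\qquad\bar\chi(x)=\sum_a\bar\chi(x,a).$$

By (4), $\sum_a\chi_t(x,a)$ equals $0$ for $t\ge D(x)$, and equals $1$ for $t_0\le t<D(x)-5\bar\varepsilon(D(x))$. Together with (7), this gives $\bar\chi\le\Phi'(D)$ and

$$D\,(\Phi'(D)-\bar\chi)\le D\,\Phi'(t_0)+5p(p+1)\,\xi\,(\vartheta(D)+D^\beta)\,\Phi(D).\tag{12}$$

Let $\varpi(a\mid x)=\bar\chi(x,a)/\bar\chi(x)$, taken to be uniform where $\bar\chi(x)=0$. Define

$$y(x)=\sum_a\varpi(a\mid x)\mu(a\mid x),\qquad\pi(a\mid x)=\frac{\varpi(a\mid x)\mu(a\mid x)}{y(x)},\qquad u=y\,m.$$

Integrate (5) against $\Phi''(t)\,dt$, and use $\ell(\varepsilon)\le cA\varepsilon^{-\alpha}$. This yields

$$\int\bar\chi\,(D-\gamma P_\pi D)\,du\le34\,m\big(\bar\varepsilon(D)\Phi'(D)\big)+\frac{cZ}{\bar n}\,I(\tau),\qquad I(\tau)=\int_{t_0}^1\frac{\Phi(t)}{t^2\,\bar\varepsilon(t)^{1+\alpha}}\,dt.\tag{13}$$

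**Step 2: Applying Lemma 8.** Every stage has at least two actions, so $\mu_{\min}\le y\le1-\mu_{\min}$. By Lemma 5, which holds for all policies, Lemma 8 applies to $P_\pi$. Using $\gamma\omega\le1$ and $u\ge m/C$, we get

$$\frac{\gamma c_*}{C}\,\mathcal E(\tau)\le\int\Phi'(D)(D-\gamma P_\pi D)\,du\le\int\bar\chi\,(D-\gamma P_\pi D)\,du+m\big(D(\Phi'(D)-\bar\chi)\big).$$

Insert (12) and (13). By (6) and (11), the terms proportional to $\xi$ sum to at most $c\,\xi\,(\mathcal E(\tau)+\mathcal E(1))$, where $c$ does not depend on $\xi$ or $\tau$. Fixing $\xi$ small enough, we obtain

$$\mathcal E(\tau)\le\tfrac12\,\mathcal E(1)+c\,\Phi'(t_0)\,m(D)+\frac{cZ}{\bar n}\,I(\tau)\qquad\text{for all }\tau\in(0,1].\tag{14}$$

**Step 3: The case $p>2+\alpha$.** Uniformly in $\tau$, we have $\Phi'(t_0)\le(p+1)/\bar n$ and

$$I(\tau)\le c\int_0^1t^{\,p-2-(1+\beta)(1+\alpha)}\,dt<\infty.$$

Using (14) first at $\tau=1$ and then at a general $\tau$ gives $\mathcal E(\tau)\le cZ/\bar n$.

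For $t\ge\tau$ we have $\vartheta(t)\Phi(t)\ge t^{p-\beta}\tau^\beta/4\ge\tau^{p-1}t/4$. Taking $\tau=\bar n^{-1/p}$, we conclude that

$$m(D)\le\tau+4\tau^{1-p}\,\mathcal E(\tau)\le cZ\,\bar n^{-1/p}.$$

**Step 4: The case $p<2+\alpha$.** Take $\tau=1$, and write $p'=p+\beta<2+\alpha$. Then $\bar\varepsilon(t)\ge\xi t/2$ and $\Phi(t)\le t^{p'}$. Hence $I(1)\le c\,t_0^{p'-2-\alpha}=c\,\bar n\,t_0^{p'}$. By Jensen's inequality, (11) and (14),

$$m(D)^{p'}\le c\,t_0^{p'-1}\,m(D)+cZ\,t_0^{p'}.$$

Therefore $m(D)\le cZ\,t_0=cZ\,\bar n^{-1/(2+\alpha)}$.

**Step 5: From Q-functions to policies.** Telescoping the Bellman equation along $\hat\pi$, started from $\eta_k$, gives

$$\int(V^*-V^{\hat\pi})\,d\eta_k=\sum_{t\ge0}\gamma^t\,\mathbb E_{\hat\pi}\big[V^*(x_t)-Q^*(x_t,a_t)\big].$$

At a stage in $\mathcal U$, the bracket is at most $2D(x_t)$. At other stages it has conditional mean zero. By Assumption 1, the law of $x_t$ is at most $CK\,m$. The sum is thus at most $2CK\,m(D)/(1-\gamma)$.

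Similarly, $|\hat v_k-v_k^*|\le CK\,m(D)$. Taking expectations and multiplying by $\max_kb_k$ completes the proof. ∎

### C.2 Proof of Theorem 2

We first construct a one-stage problem on $[0,1]$ with discount $\gamma$ and $N$ samples, allowing rewards in $[-2,1]$. Step 6 converts it to a cyclic problem. Constants do not depend on $N$.

Let $p=p_{\rm cyc}>2$, and put

$$R=\frac{p}{(p-1)\gamma},\qquad A_1=R-\frac1\gamma,\qquad A_2=\frac1\gamma-1,\qquad q=\frac{A_2}{A_1+A_2}.$$

Since equality holds in (2),

$$\gamma\,(qR+1-q)=1,\qquad\kappa\,\frac{1-q}{q}=\frac{\kappa}{(p-1)(1-\gamma)}=R^p.\tag{15}$$

**Step 1: States, rewards and candidate functions.** There are levels $0,1,\dots,J+1$, with level $0$ at the top, and a sink $\circ$. For a small constant $\delta>0$, set

$$\Delta_j=\delta R^{-j}\ \ (0\le j\le J),\qquad\Delta_{J+1}=\gamma\Delta_J,\qquad\Delta_\circ=0.$$

Let $z:[0,1]\to[-1,1]$ be smooth, equal to $-1$ on $[0,1/3]$ and to $+1$ on $[2/3,1]$. On these two sets we call $z(x)$ the *bit* of $x$.

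In each of the two sets, choose disjoint intervals as follows: one of fixed length for $\circ$, one of fixed length for level $J+1$, and one of length $cR^{-j/M}$ for each level $j\le J$. Their middle thirds are the *regions* $I_{j,\pm1}$.

On each interval, place a rescaled copy of a fixed smooth bump with values in $[0,1]$ that equals $1$ on the middle third. Let $\Delta(x)$ be the sum of the bumps with heights $\Delta_j$. Let $H(x)$ be $1$ minus the two bumps of level $J+1$. The $C^M$ norms of $\Delta$ and $H$ are bounded uniformly in $J$.

The rewards are $r(x,1)=z(x)$ and $r(x,2)=z(x)-H(x)$. For $\sigma=\pm1$, define

$$f_\sigma(x,1)=z(x)+\sigma\Delta(x),\qquad f_\sigma(x,2)=z(x)-H(x).$$

**Step 2: Types and transitions.** Each region of a level $1\le j\le J$ is divided into *climbers*, *stayers* and *balancers*. For the purposes of masses, behavior and destinations, all states of level $0$ and of the sink count as stayers, and all states of level $J+1$ count as climbers. A transition selects a level and a bit, and then lands uniformly on the stayers of that region.

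Action $2$ always leads to the sink with a fair bit. Under hypothesis $\sigma$, action $1$ has the following effect, where $1\le j\le J$.

| Current state | Next level | Next bit |
|---|---|---|
| climber at level $j$ | $j-1$ | mean $-\sigma A_1\Delta_j$ |
| stayer at level $j$ | $j$ | mean $\sigma A_2\Delta_j$ |
| balancer at level $j$ | $j-1$ or $j$, with odds $B_j:B_j'$ | $\sigma$ or $-\sigma$, respectively |
| level $J+1$ | $J$ | fair |
| any other $x$, including level $0$ and the sink | $\circ$ | mean $\sigma\Delta(x)/\gamma$ |

Here

$$B_j=\frac{qA_1\Delta_j}{1+A_1\Delta_j},\qquad B_j'=\frac{(1-q)A_2\Delta_j}{1+A_2\Delta_j}.$$

The behavior policy $\mu$ takes action $1$ with probability $1/2$ at stayers, and with probability $1-1/C$ elsewhere. The initial law $\eta$ is uniform within each region, and gives equal mass to the two regions of a level. We take $\nu=\eta\otimes\mu$, so Assumption 2 holds.

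The type proportions are chosen as follows. Under $\nu$, given action $1$ and a region of level $1\le j\le J$, climbers, stayers and balancers have probabilities

$$q-B_j=\frac q{1+A_1\Delta_j},\qquad1-q-B_j'=\frac{1-q}{1+A_2\Delta_j},\qquad B_j+B_j'.\tag{16}$$

The balancers then cancel the bias of the bit exactly. Averaged over types, action $1$ leads to level $j-1$ with probability $q$ and to level $j$ otherwise, with an independent fair bit. *This averaged law does not depend on $\sigma$.*

**Step 3: The optimal Q-function is $f_\sigma$.** At every possible destination, $H=1$ and $\Delta<1$. So action $1$ maximizes $f_\sigma$ there, with value $z+\sigma\Delta$. The Bellman equation for action $2$ is immediate. For action $1$ it reads

$$\mathbb E\big[z(x')+\sigma\Delta(x')\mid x,1\big]=\sigma\Delta(x)/\gamma.$$

It holds for climbers because $R-A_1=1/\gamma$, and for stayers because $1+A_2=1/\gamma$. It holds for the average over the three types by (15), and hence also for balancers. It holds for the last two rows of the table by construction.

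**Step 4: Masses and coverage.** Let $S_j$ be the $\eta$-mass of the stayers of level $j$, and $T_j$ that of its other states. Thus $T_0=S_{J+1}=0$. By (16), for $1\le j\le J$,

$$\frac{S_j}{T_j}=\frac{2(C-1)}{C}\cdot\frac{1-q}{q}\,\big(1+O(\Delta_j)\big).\tag{17}$$

Balancers make up a fraction $O(\Delta_j)$ of level $j$.

At time $0$, coverage holds because $\mu\ge1/C$. At later times only stayers are visited, and the law is uniform on the stayers of each region.

Under any policy, a path that is at level $j\le J$ at a time $t\ge1$ started as a stayer or balancer of level $j$, or as a non-stayer of level $j+1$. Paths that started at balancers of these two levels have mass $O(\Delta_j)(S_j+T_{j+1})$. For the other paths, the last step produces a given bit with probability at most $(1+O(\Delta_j))/2$. Hence each region of level $j$ has probability at most

$$\tfrac12\,(1+c_1\Delta_j)(S_j+T_{j+1}),$$

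where $c_1$ depends only on $C$ and $\gamma$ once $\delta$ is small.

The data distribution gives mass $S_j/4$ to the stayers of one region paired with one action. So coverage holds at level $j$ if we define $T_{j+1}$ by

$$(1+c_1\Delta_j)(S_j+T_{j+1})=\tfrac C2\,S_j,\qquad0\le j\le J.\tag{18}$$

Since $C>2$, we have $T_{j+1}>0$ for small $\delta$. Equations (16) and (18) determine all masses from $S_0$. Combining (15), (17) and (18) gives, for $j<J$,

$$S_{j+1}/S_j=R^p\,\big(1+O(\Delta_j)\big).$$

The sum $\sum_j\Delta_j$ is bounded. Therefore $S_j\asymp S_0R^{pj}$, uniformly in $j\le J$ and in $J$.

Choose $S_0$ so that the levels have total mass $c_2=(C-2)/(C+2)$, and give the remaining mass to the sink. Then

$$S_0\asymp R^{-pJ},\qquad T_{J+1}\asymp1.$$

At any time, each region of the sink has probability at most $(1-c_2)/2+c_2=C(1-c_2)/4$. This completes the verification of Assumption 1.

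Take the smallest $J\ge1$ with $NS_0\le1/4$. Then $\Delta_J\asymp N^{-1/p}$.

**Step 5: Hiding the types.** Divide each region into $L$ equal cells, and view each cell as a circle. In every cell, let the types occupy arcs of the required proportions. Rotate each cell by an independent uniform angle. Steps 3 and 4 hold for every choice of angles.

A sample can be generated in three steps:

1. Draw the region, type, action and next region of every tuple.
2. Draw a uniform cell for each of the $2N$ states.
3. Draw each state's position within the appropriate arc of its cell.

Outside an event of probability at most $2N^2/L$, the cells are distinct. In that case, averaging over the angles makes the positions independent and uniform in their cells, whatever the types are.

So the averaged law of the sample is within $2N^2/L$ in total variation of a reference law. In the reference law, all states are independent and uniform in their regions, given the triples (region, action, next region). By Step 2, the law of a triple depends on $\sigma$ only when it starts at level $0$. The two averaged sample laws are therefore at total variation distance at most $NS_0+4N^2/L$. This is at most $1/2$ for $L=16N^2$.

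At level $J+1$, action $1$ is optimal if $\sigma=1$, and action $2$ is optimal if $\sigma=-1$. The wrong action loses $\gamma\Delta_J$. For any policy, the first-step losses on this level under the two signs do not depend on the angles, and they sum to $\gamma\Delta_JT_{J+1}$. The gap is at least the first-step loss. Averaging over signs and angles, the expected gap of any estimator is at least

$$\tfrac14\,\gamma\Delta_JT_{J+1}\asymp N^{-1/p}.$$

The two values of $\int V^*d\eta$ also do not depend on the angles, and they differ by at least $\gamma\Delta_JT_{J+1}$. The same two-point argument gives the bound for value estimation.

**Step 6: The cyclic problem.** Let the first coordinate of the state follow the dynamics above from each stage to the next. Let the remaining coordinates be independent and uniform. Use the above $\eta$ and $\nu$ at every stage, with rewards $c_3b_k(r+2)$ at stage $k$.

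By (1), the optimal Q-function at stage $k$ is $c_3b_k\big(f_\sigma+2/(1-\gamma)\big)$. This holds for every $\mathcal U$, because action $1$ is optimal at all destinations. For small $c_3$, the rewards lie in $[0,1]$ and the $C^M$ norms are at most $B$.

Assumptions 1 and 2 are inherited from the one-stage problem. The data are equivalent to $N=Kn$ tuples from it. Applying Step 5 at a stage in $\mathcal U$ finishes the proof. ∎

### C.3 Proof of Theorem 3

**Step 1: Upper bounds.** For $s>d/p$, a ball of $B^s_{p,q}([0,1]^d)$ has supremum-norm metric entropy $O(\varepsilon^{-d/s})$ (Birman and Solomjak, 1967; Edmunds and Triebel, 1996, Section 3.3).

Let $\mathcal F_k$ consist of the $[0,Y]$-valued functions that satisfy the bound in Assumption 3. Then Theorem 1 applies with $\alpha=\max_kd_k/s_k$, which gives the upper bounds in parts 1 and 2. For part 3, apply Theorem 1 with every larger $\alpha$; the algorithm does not depend on $\alpha$.

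**Step 2: Lower bounds in parts 2 and 3.** In these cases $p_{\rm cyc}>2$. For an integer $M>\max_ks_k$, the space $C^M$ embeds continuously in each of the Besov spaces. So Theorem 2 applies.

**Step 3: Lower bound in part 1.** This is the standard regression argument. Take $k\in\mathcal U$ maximizing $d_k/s_k$, and write $d=d_k$ and $s=s_k$. Let all states be uniform and independent of the past, and let the logged actions be uniform. Then Assumptions 1 and 2 hold.

Partition $\mathcal S_k$ into cubes of side $h$ with lower corners $x_i$, and put

$$g(x)=\sum_i\sigma_i\,h^s\varphi\big((x-x_i)/h\big),\qquad\sigma_i=\pm1.$$

Here $\varphi\not\equiv0$ is smooth, is supported in $(0,1)^d$, and takes values in $[0,1/4]$. At stage $k$, action $1$ pays $c$ times a Bernoulli$(1/2+g(x))$ variable, and action $2$ pays $c/2$. All other rewards are zero.

Each $Q^*(\cdot,a)$ is then a constant of order $c$, plus possibly $cg$. For $M>s$, the $M$-th modulus of smoothness of $g$ at scale $t$ is $O(h^s\min\{1,(t/h)^M\})$. So its Besov norm is bounded, and Assumption 3 holds for small $c$.

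Flipping one sign changes the sample law by a Kullback–Leibler divergence of order $nh^{2s+d}$. Choose $h\asymp n^{-1/(2s+d)}$ so that this is at most $1/2$. For any policy, the first-step losses on one cube under its two signs sum to a constant multiple of $h^{s+d}$. Apply the two-point bound on each of the $h^{-d}$ cubes and sum, as in Assouad's method (Tsybakov, 2009, Section 2.7). This gives $\mathfrak R_n\gtrsim h^s\asymp n^{-s/(2s+d)}$. ∎
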